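# Tight Bounds for Black-Box Reductions from AUC Maximization to 1-norm Soft Margin Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma^*$ be the optimal value of the 1-norm soft margin problem over positive-negative pairs in which a fraction $\varepsilon$ of the pairs may violate the margin. Suehiro, Hatano and Takimoto showed that one soft margin problem over instances yields margin $\gamma^*$ on all but a fraction $2\sqrt\varepsilon-\varepsilon$ of the pairs. We determine how far this can be improved by solving more problems over instances. We consider reductions that access the hypotheses only through $k$ calls to a soft margin solver, choose the instance weights adaptively, and output a convex combination of the hypotheses received. First, we show that for one call the best worst-case fraction is exactly $\sqrt\varepsilon$. Then we show that for $k\ge2$ calls it is $\Theta(\varepsilon+\sqrt{\varepsilon/\log k})$. Thus, for such reductions, any fixed improvement of the exponent $1/2$ takes exponentially many calls in a power of $1/\varepsilon$. The lower bound holds for the AUC on the sample itself, for randomized reductions, and for outputs with coefficients of either sign.

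## 1 Introduction

In bipartite ranking we are given $p$ positive and $n$ negative instances, and we look for a function that scores the positive ones higher. The fraction of the $pn$ pairs that it orders correctly is its AUC on the sample. A large margin on most pairs implies a high AUC on future data [12]. This motivates the 1-norm soft margin problem over pairs. If $\gamma^*$ is its optimal value for a parameter $\varepsilon\in(0,1)$, then its solution has margin at least $\gamma^*$ on all but a fraction $\varepsilon$ of the pairs.

This problem has $pn$ constraints. Suehiro, Hatano and Takimoto [13] proposed to solve an ordinary classification problem over the $p+n$ instances instead. For hard margins, they proved that nothing is lost. For soft margins, they obtained margin $\gamma^*$ on a fraction $(1-\sqrt\varepsilon)^2$ of the pairs, so the exceptional fraction grows from $\varepsilon$ to about $2\sqrt\varepsilon$.

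A natural way to repair this loss is to reweight the instances, call the solver again, and combine the answers. Each call optimizes over the whole convex hull of the base hypotheses, so one might expect a few calls to suffice.

In this paper, we show that they do not, and we find the optimal tradeoff. Let $\mathcal E(\varepsilon,k)$ be the smallest fraction of pairs with margin below $\gamma^*$ that a reduction can guarantee with $k$ calls. The reduction chooses arbitrary instance weights, sees the hypotheses only through the solver, and outputs a convex combination of those it has seen.

First, we show that $\mathcal E(\varepsilon,1)=\sqrt\varepsilon$. The upper bound is a sharper analysis of the method of [13]. That method is therefore exactly optimal among reductions with one call.

Second, we show that for all $k\ge2$,
$$\mathcal E(\varepsilon,k)=\Theta\Big(\varepsilon+\sqrt{\varepsilon/\log k}\Big).$$
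Hence gaining a large factor $R$ over one call takes $2^{\Theta(R^2)}$ calls, until the fraction reaches order $\varepsilon$. The lower bound comes from explicit samples of size polynomial in $k$ and $1/\varepsilon$, with real-valued hypotheses. The exceptional pairs there are actually misranked.

Third, we consider reductions that may lose an additive $\delta$ in the margin. We show that $k$ calls then leave a fraction $O(\varepsilon+\sqrt{\varepsilon/(k\delta)})$ of exceptional pairs. Our hard samples have $\gamma^*=\Omega(1/k)$. For small $\varepsilon$, this bound shows that their margin is as large as possible up to a logarithmic factor.

We count only calls to the solver, and we do not optimize constants. The lower bound does not apply to methods that change the labels, the hypotheses or the form of the linear program, or that combine the answers nonlinearly.

The closest earlier work is [13], together with its journal version [14] and SoftRankBoost [11], which has the same guarantee as [13]. We know of no earlier lower bound for reductions of this kind. Soft margin boosting [15], applied to pairs, reaches margin $\gamma^*-\delta$ on a fraction $1-\varepsilon$ in $O(\delta^{-2}\log(2/\varepsilon))$ iterations. That bound diverges as $\delta\to0$, whereas our bound for margin $\gamma^*$ depends on neither an accuracy parameter nor the sample size. Balcan et al. [3] and Ailon and Mohri [2] reduce ranking to the classification of pairs. Kotłowski et al. [10] and Agarwal [1] bound the ranking regret by the regret of a loss over instances.

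We borrow several ideas. Klein and Young [9] bound the number of iterations of Dantzig-Wolfe methods by showing that good solutions cannot be sparse, and Grønlund et al. [8] prove a sparsity bound for the minimum margin. We follow this plan. Those bounds concern the worst constraint, while we need to count violated constraints. We must also deal with a solver that can return many hypotheses at once. Our reduction uses Zinkevich's online gradient method [16]. Its step sizes depend on the answers, as in the work of Garg and Könemann [7], although the rule for choosing them is different.

## 2 Preliminaries

Let $I^+$ and $I^-$ be the sets of $p$ positive and $n$ negative instances, and let $I=I^+\cup I^-$. Let $\mathcal H$ be a finite set of hypotheses $I\to[-1,1]$, and let $\mathcal F$ be the set of their convex combinations. For $c\in\mathbb R^I$ and $S\subseteq I$, we write $c(S)=\sum_{i\in S}c_i$. Logarithms are to base 2.

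The margin of $f$ on a pair $(i,j)\in I^+\times I^-$ is $(f(i)-f(j))/2$. We write $\mathrm{AUC}(f)$ for the fraction of pairs with positive margin, and we call the other pairs *misranked*. We write $\mathrm{err}_\gamma(f)$ for the fraction of pairs with margin less than $\gamma$. For $\gamma>0$ we have $\mathrm{err}_\gamma(f)\ge1-\mathrm{AUC}(f)$.

### 2.1 1-norm soft margin over pairs and over instances

Fix $\varepsilon\in(0,1)$ and let $\nu=\varepsilon pn$. By linear programming duality (see [13]), the optimal value of the soft margin problem over pairs is
$$\gamma^*=\max_{f\in\mathcal F}\ \min_{\pi}\ \sum_{i,j}\pi_{ij}\,\frac{f(i)-f(j)}2, \tag{1}$$
where $\pi$ ranges over the distributions on pairs with all $\pi_{ij}\le1/\nu$. The inner minimum is the mean of the lowest $\varepsilon$ fraction of the margins.

A *weight vector* is a nonnegative $c\in\mathbb R^I$ with $c(I^+)\ge1$ and $c(I^-)\ge1$. The soft margin problem over instances with weights $c$ is
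$$
\begin{aligned}
\gamma(c)=\max_{f\in\mathcal F,\ \rho,\ b,\ \xi\ge0}\ &\rho-\tfrac12\langle c,\xi\rangle\\
\text{sub.to}\quad &f(i)+b\ge\rho-\xi_i\quad(i\in I^+),\\
&-f(j)-b\ge\rho-\xi_j\quad(j\in I^-).
\end{aligned}\tag{2}
$$
Without the conditions on $c(I^\pm)$ it would be unbounded. Weights can express subsampling, duplication, class-dependent costs and hard constraints. The method of [13] uses $c_i=1/\nu^+$ on $I^+$ and $c_j=1/\nu^-$ on $I^-$, where $\nu^+\nu^-=\nu$.

Let $B(c)=\{d: 0\le d\le c,\ d(I^+)=d(I^-)=1\}$. By duality, the optimum of (2) for a fixed $f$ is $V_c(f)/2$, where
$$V_c(f)=\min_{d\in B(c)}\Big(\sum_{i\in I^+}d_if(i)-\sum_{j\in I^-}d_jf(j)\Big). \tag{3}$$

### 2.2 Reductions with $k$ calls

A *$k$-call reduction* is given $p$, $n$ and $\varepsilon$, but not $\mathcal H$. In each of at most $k$ calls it submits a weight vector $c$. It receives the names and values of all hypotheses that have a positive coefficient in some optimal solution of (2). At the end it outputs a convex combination of the hypotheses received. It may be adaptive and randomized, and it may use any measurable rule between calls.

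From an answer, the reduction can compute every optimal solution of (2). So our lower bounds do not rely on unfavourable tie-breaking. Our upper bounds use only one arbitrary optimal solution per call.

We define $\mathcal E(\varepsilon,k)$ as the infimum over $k$-call reductions of the supremum over inputs $(I^+,I^-,\mathcal H)$ of the expected $\mathrm{err}_{\gamma^*}$ of the output. Our main result is the following.

**Theorem 1** *For every $\varepsilon\in(0,1)$ we have $\mathcal E(\varepsilon,1)=\sqrt\varepsilon$, and for every $k\ge2$,*
$$\max\Big\{\varepsilon,\ \frac1{80}\sqrt{\frac{\varepsilon}{\lceil\log(10k)\rceil}}\Big\}\ \le\ \mathcal E(\varepsilon,k)\ \le\ 60\max\Big\{\varepsilon,\ \sqrt{\frac{\varepsilon}{\lfloor\log k\rfloor}}\Big\}.$$

## 3 Reductions with one call

In this section, we prove the first assertion of Theorem 1. Theorem 3 of [13] bounds the number of exceptional pairs by $\nu^+n+\nu^-p-\nu^+\nu^-$. We begin by improving this bound.

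**Theorem 2** *Let $0<\nu^+\le p$ and $0<\nu^-\le n$ satisfy $\nu^+\nu^-=\nu$. Let $f$ be optimal for (2) with weights $1/\nu^+$ on $I^+$ and $1/\nu^-$ on $I^-$. Then fewer than $\max\{\nu^+n,\nu^-p\}$ pairs have margin below $\gamma^*$.*

*Proof.* For $d\in B(c)$, the distribution $\pi_{ij}=d_id_j$ is feasible in (1). Hence $V_c(f)/2=\gamma(c)\ge\gamma^*$, as observed in [13].

Let $R$ be the set of pairs with margin below $\gamma^*$, and suppose that $|R|\ge\max\{\nu^+n,\nu^-p\}$. The marginals of the uniform distribution on $R$ are at most $n/|R|\le1/\nu^+$ on $I^+$ and at most $p/|R|\le1/\nu^-$ on $I^-$. So they lie in $B(c)$. By (3), $V_c(f)/2$ is then at most the mean margin over $R$. This mean is below $\gamma^*$, a contradiction. □

Taking $\nu^+=\sqrt\varepsilon p$ and $\nu^-=\sqrt\varepsilon n$ gives $\mathcal E(\varepsilon,1)\le\sqrt\varepsilon$.

**Theorem 3** *We have $\mathcal E(\varepsilon,1)\ge\sqrt\varepsilon$, and $\mathcal E(\varepsilon,k)\ge\varepsilon$ for every $k$.*

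*Proof.* Fix a rational $\sigma\in(0,\sqrt\varepsilon)$. Let $S\subset I^+$ and $T\subset I^-$ each contain a fraction $\sigma$ of their class. Draw $\zeta$ uniformly from $(0,1-\sigma^2/\varepsilon)$, and let $\mathcal H$ consist of the following two hypotheses.

| | $I^+\setminus S$ | $S$ | $I^-\setminus T$ | $T$ |
|---|---|---|---|---|
| $h_1$ | $1-\zeta$ | $-\zeta$ | $0$ | $0$ |
| $h_2$ | $0$ | $0$ | $-1$ | $0$ |

Their average has margin $-\zeta/4$ on $S\times T$ and at least $(1-\zeta)/4$ elsewhere. A feasible $\pi$ gives $S\times T$ mass at most $\sigma^2/\varepsilon$. So $\gamma^*\ge(1-\sigma^2/\varepsilon-\zeta)/4>0$.

Given $c$, put $s=\min\{1,c(S)\}$ and $t=\min\{1,c(T)\}$. By (3),
$$V_c(\alpha h_1+(1-\alpha)h_2)=\alpha(1-s-\zeta)+(1-\alpha)(1-t).$$
The first call is independent of $\zeta$, so with probability one it returns only one hypothesis. Each hypothesis misranks a fraction $\sigma$ of the pairs. Letting $\sigma\to\sqrt\varepsilon$ proves the first claim.

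For the second, take $\sigma<\varepsilon$, $\zeta=0$ and $\mathcal H=\{h_1\}$. Then $\gamma^*>0$, and the only possible output misranks a fraction $\sigma$. Let $\sigma\to\varepsilon$. □

## 4 A lower bound for reductions with $k$ calls

In this section, we construct inputs on which each call reveals at most one new member of a family of hypotheses, while no $k$ members can be combined into a good ranking.

Let $L=\lceil\log(10k)\rceil$ and $M=2^L$, so that $10k\le M<20k$. If $\varepsilon L>1/10$, then $\sqrt{\varepsilon/L}/80<\varepsilon$, and the lower bound in Theorem 1 follows from Theorem 3. So we assume $\varepsilon L\le1/10$.

### 4.1 Losses on many scales

We need losses whose full average is constant, but whose sparse combinations are often large. We use a truncated St. Petersburg distribution, arranged by the affine maps of universal hashing [4].

Let $K$ be the field with $M$ elements. For $l=1,\dots,L$, fix a set $K_l\subset K$ of size $2^{-l}M$. Let
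$$T=\{(l,x,y): 1\le l\le L,\ x\in K\setminus\{0\},\ y\in K\}.$$
For $r\in K$ and $j=(l,x,y)\in T$, let $Y_r(j)=2^l$ if $xr+y\in K_l$, and let $Y_r(j)=0$ otherwise. Since $r\mapsto xr+y$ is a bijection,
$$\frac1M\sum_{r\in K}Y_r(j)=1\qquad(j\in T). \tag{4}$$

Now draw $j$ uniformly from $T$, and let $A_{r,l}$ be the event $Y_r(j)=2^l$. Then $\Pr(A_{r,l})=2^{-l}/L$ and $\mathbb E\,Y_r=1$. For $r'\ne r$, the pair $(xr+y,\,xr'+y)$ is uniform over ordered pairs of distinct elements. Also, $(|K_l|-1)/(M-1)\le2^{-l}$, and events with different values of $l$ are disjoint. Hence, for $r'\ne r$ and all $l,l'$,
$$\Pr(A_{r',l'}\mid A_{r,l})\le2^{-l'},\qquad \mathbb E[Y_{r'}\mid A_{r,l}]\le1. \tag{5}$$

**Lemma 4** *Let $\alpha\in\mathbb R^K$ have at most $k$ nonzero entries, and let $\theta\in[4,5]^K$. Then*
$$\Pr\Big(\sum_r\alpha_r(Y_r-\theta_r)\ge0\Big)\ge\frac1{40L}.$$

*Proof.* Put $\lambda=\sum_{\alpha_r<0}|\alpha_r|$ and $Z=\sum_{\alpha_r<0}|\alpha_r|Y_r$. If no entry is positive, the event holds whenever $Z\le4\lambda$. By Markov's inequality, this has probability at least $3/4$.

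Otherwise, scale $\alpha$ so that its positive entries sum to 1. Then
$$\sum_r\alpha_r(Y_r-\theta_r)\ge\Big(\sum_{\alpha_r>0}\alpha_rY_r-5\Big)+(4\lambda-Z). \tag{6}$$
Call $r$ *heavy* if $\alpha_r\ge1/(2k)$. The heavy entries sum to at least $1/2$. For heavy $r$, let $l(r)$ be the least integer with $2^{l(r)}\alpha_r\ge5$. Since $M\ge10k$, we have $1\le l(r)\le L$. Moreover,
$$\alpha_r/10<2^{-l(r)}\le\alpha_r/5.$$

Let $A'_r$ be the event that $A_{r,l(r)}$ occurs, that $A_{r',l(r')}$ occurs for no other heavy $r'$, and that $Z\le4\lambda$. These events are disjoint, and on each of them the right side of (6) is nonnegative.

Condition on $A_{r,l(r)}$. By (5), the second requirement fails with probability at most $\sum_{r'\text{ heavy}}\alpha_{r'}/5\le1/5$. By (5) and Markov's inequality, the third fails with probability at most $1/4$. Therefore
$$\Pr(A'_r)\ge\frac12\cdot\frac{2^{-l(r)}}L\ge\frac{\alpha_r}{20L}.$$
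Summing over heavy $r$ completes the proof. □

### 4.2 The hard inputs

Let $u=\lceil\sqrt{2/(5\varepsilon L)}\,\rceil$. The square root is at least 2, so
$$2\le u\le1/\sqrt{\varepsilon L},\qquad 40Lu^2\varepsilon\ge16. \tag{7}$$
There are $p=40Lu$ positive instances. One of them, $i_0$, is special, and we call the others *ordinary*. There are $n=u|T|$ negative instances, which include the elements of $T$.

For a parameter $z\in[1,2]^K$, the set $\mathcal H$ consists of the following $M+2$ functions, each divided by $2M$.

| | ordinary positives | $i_0$ | $I^-\setminus T$ | $j\in T$ |
|---|---|---|---|---|
| $\mathbf 0$ | $0$ | $0$ | $0$ | $0$ |
| $g$ | $20$ | $-20$ | $0$ | $0$ |
| $h_r\ (r\in K)$ | $10$ | $z_r$ | $0$ | $7+Y_r(j)$ |

Since $M\ge16$, the division puts all values in $[-1,1]$. It affects neither the AUC nor the optimal coefficients in (2), so we calculate with the values in the table.

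**Lemma 5** *For every $z$ we have $\gamma^*\ge1/(160k)$.*

*Proof.* Let $f$ be the average of the $h_r$. By (4), $f=8$ on $T$. So $f(i)-f(j)\ge-7$ on $\{i_0\}\times T$, and $f(i)-f(j)\ge1$ on all other pairs. By (7), a feasible $\pi$ gives $\{i_0\}\times T$ mass at most $1/(\varepsilon pu)\le1/16$. Its mean margin is therefore at least $\frac12(\frac{15}{16}-\frac7{16})=\frac14$. Dividing by $2M<40k$ gives the claim. □

**Lemma 6** *Let $f=\beta g+\sum_r\alpha_rh_r$, where the coefficients are real and at most $k$ of the $\alpha_r$ are nonzero. Then $1-\mathrm{AUC}(f)\ge\frac1{80}\sqrt{\varepsilon/L}$.*

*Proof.* By (7), it suffices to find a fraction $1/(2p)$ of misranked pairs. If $f(i_0)\le0$, all pairs in $\{i_0\}\times(I^-\setminus T)$ are misranked. They form a fraction $(1-1/u)/p\ge1/(2p)$.

Suppose that $f(i_0)>0$. Every ordinary positive $i$ satisfies
$$f(i)<f(i)+f(i_0)=\sum_r\alpha_r(10+z_r).$$
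So for $j\in T$,
$$f(j)-f(i)>\sum_r\alpha_r\big(Y_r(j)-(3+z_r)\big).$$
By Lemma 4, the right side is nonnegative for at least a fraction $1/(40L)$ of $T$. The misranked pairs thus form a fraction at least $(1-1/p)/(40Lu)\ge1/(2p)$. □

It remains to control the solver. The concave function $V_c$ could in general favour dense combinations of the $h_r$. The hypotheses $\mathbf 0$ and $g$ prevent this: whenever $V_c$ fails to be linear, one of them does better than every such combination.

**Lemma 7** *For every $z$ and every weight vector $c$, the optimal coefficient vectors of (2) are exactly those supported on the hypotheses that are optimal by themselves. If some $h_r$ is optimal, then $c(T)\le1$ and $s=\min\{1,c_{i_0}\}>0$. When $c(T)\le1$, we have*
$$V_c(h_r)=sz_r+10(1-s)-\sum_{j\in T}c_j(7+Y_r(j)). \tag{8}$$

*Proof.* Let $f=\beta g+\sum_r\alpha_rh_r$ be a convex combination, with the remaining coefficient on $\mathbf 0$. It is constant on the ordinary positives $i$ and is no larger at $i_0$. So the positive instances contribute $(1-s)f(i)+sf(i_0)$ to (3). On the negative instances, $f$ vanishes outside $T$ and is nonnegative on $T$.

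Suppose that $c(T)\le1$. Then the negative instances contribute $-\sum_{j\in T}c_jf(j)$. Thus $V_c$ is linear in the coefficients, which gives the first claim and (8). If $s=0$, then $V_c(h_r)\le10<20=V_c(g)$, so no $h_r$ is optimal.

Suppose that $c(T)>1$. Then $d$ can put all of its mass on $I^-$ inside $T$, where $f\ge7\sum_r\alpha_r$. Since $z_r\le2$,
$$V_c(f)\le\beta(20-40s)+(3-8s)\sum_r\alpha_r,$$
with equality if all $\alpha_r$ are zero. We have $3-8s<\max\{0,20-40s\}$. Indeed, the left side is negative for $s>3/8$, and the right side is at least 5 for $s\le3/8$. Hence all $\alpha_r$ vanish in every optimal solution. On the segment between $\mathbf 0$ and $g$ the function $V_c$ is linear, which completes the proof. □

**Theorem 8** *Let $L=\lceil\log(10k)\rceil$ and $\varepsilon L\le1/10$. For every $k$-call reduction, there is an input with $O(k^2\sqrt{L/\varepsilon})$ instances, $O(k)$ hypotheses and $\gamma^*\ge1/(160k)$ on which the following holds with probability one. Every real linear combination $f$ of the hypotheses received satisfies*
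$$1-\mathrm{AUC}(f)\ge\frac1{80}\sqrt{\varepsilon/L}.$$

*Proof.* Use the input above, with the $z_r$ independent and uniform on $[1,2]$. The size bounds follow from (7), and the bound on $\gamma^*$ is Lemma 5. We claim that almost surely each call returns at most one $h_r$ that has not been returned before.

Fix the random seed of the reduction. A *history* is a list of the sets of names returned in the calls made so far. There are finitely many histories. For a fixed history, the next weight vector $c$ is a function of those $z_r$ whose names occur in it.

Let $r\ne r'$ be two names that do not occur in the history. If the next call returns both, then Lemma 7 gives $c(T)\le1$, $s>0$ and $V_c(h_r)=V_c(h_{r'})$. By (8), $z_r-z_{r'}$ must then equal a number determined by $c$. This has probability zero. A union bound over histories and pairs of names proves the claim.

By Fubini's theorem, there is a fixed $z$ for which the reduction almost surely receives at most $k$ of the $h_r$. Lemma 6 completes the proof. □

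Theorems 3 and 8 give the lower bound in Theorem 1.

We note that hiding $\mathcal H$ is needed only to rule out ties. Suppose instead that the solver returns one extreme point of the set of optimal coefficient vectors. By Lemma 7, each answer is then a single hypothesis. So the bound holds for all linear combinations of $k$ answers, even if the weights are chosen with full knowledge of the input.

## 5 A reduction method that matches the lower bound

In this section, we prove the upper bound. Fix $\tau$ such that $q=1/\tau$ is an integer and $6\varepsilon\le\tau\le\sqrt\varepsilon$. Put $a=6\varepsilon/\tau$, so that $6\tau\le a\le1$. We will leave fewer than a fraction $5\tau$ of exceptional pairs.

We may assume that $p=n$ and that $q$ divides $n$. To see this, replace each positive instance by $qn$ copies and each negative instance by $qp$ copies. This preserves the distribution of the margins of every $f$, and hence $\gamma^*$. A call on the copies is simulated by giving each original instance the total weight of its copies. This leaves (3) unchanged, and copying the slack variables gives an optimal solution on the copies.

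### 5.1 Weights that preserve the margin

We first describe a convex family of weight vectors with $\gamma(c)\ge\gamma^*$.

Partition each class into $q$ blocks of size $\tau n$. A *cell* is the product of a positive block and a negative block. Take a union of at least $q$ cells, and let $w\in\mathbb R^I$ be the vector of marginals of the uniform distribution on it. Let $\mathcal W$ be the convex hull of all these vectors, over all partitions and all such unions.

Each union contains at least $\tau n^2$ pairs. So every $w\in\mathcal W$ satisfies $w(I^+)=w(I^-)=1$ and $0\le w_i\le1/(\tau n)$. The vector $\mathbf 1/n$ belongs to $\mathcal W$.

**Lemma 9** *Let $G\in\mathbb R^I$ and $\varphi(G)=\max_{w\in\mathcal W}\langle w,G\rangle$. The fraction of pairs with $G_i+G_j>\varphi(G)$ is less than $3\tau$.*

*Proof.* Call these pairs *bad*. Sort each class by decreasing $G$ and cut it into consecutive blocks. Fewer than $q$ cells consist entirely of bad pairs, since otherwise their union gives a $w\in\mathcal W$ with $\langle w,G\rangle>\varphi(G)$.

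If cell $(s+1,t+1)$ contains a bad pair, then all pairs of cell $(s,t)$ are bad. So each of the $2q-1$ diagonals has at most one cell containing both kinds of pairs. Thus fewer than $3q$ of the $q^2$ cells contain a bad pair. □

The next lemma allows us to add a uniform weight to any member of $\mathcal W$. This extra weight will control the total size of the slack variables.

**Lemma 10** *If $w\in\mathcal W$ and $c=w+\mathbf 1/(an)$, then $\gamma(c)\ge\gamma^*$.*

*Proof.* We first show that all $S\subseteq I^+$ and $T\subseteq I^-$ satisfy
$$e:=\min\{1,c(S)\}+\min\{1,c(T)\}-1\le|S||T|/\nu. \tag{9}$$
This is clear if either set is empty. Otherwise, put
$$x=\max\{|S|/n,\tau\},\quad y=\max\{|T|/n,\tau\},\quad \theta=\frac{|S|}{xn},\quad\theta'=\frac{|T|}{yn}.$$
Note that $\theta,\theta'\in(0,1]$. We claim that
$$w(S)/\theta+w(T)/\theta'\le1+xy/\tau. \tag{10}$$
By linearity, we may assume that $w$ comes from the uniform distribution $\pi$ on a union of cells. Then $w$ is constant on blocks. Let $S'=S$ if $|S|\ge\tau n$, and otherwise let $S'$ be a positive block of largest weight. In both cases $|S'|=xn$ and $w(S)/\theta\le w(S')$. Define $T'$ in the same way. Then
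$$w(S')+w(T')\le1+\pi(S'\times T')\le1+xy/\tau,$$
which proves (10).

Put $P=c(S)/\theta$, $P'=c(T)/\theta'$ and $\Delta=xy/(2\varepsilon)$. Using (10), $a\le1$ and $x,y\ge\tau$, we obtain
$$P+P'\le1+\frac{xy}\tau+\frac{x+y}a\le1+\frac{3xy}{a\tau}=1+\Delta.$$
Now $e\le\theta P$, and also $e\le\theta P+P'-1\le\Delta-(1-\theta)P$. Adding these inequalities with coefficients $1-\theta$ and $\theta$ gives $e\le\theta\Delta$. Symmetrically, $e\le\theta'\Delta$.

If $\max\{\theta,\theta'\}\ge1/2$, it follows that $e\le2\theta\theta'\Delta=|S||T|/\nu$. Otherwise $x=y=\tau$, so $\Delta\le1/2$ and $e\le(P+P')/2-1<0$. This proves (9).

We finish with Gale's flow argument [6]. Given $d\in B(c)$, join a source to each $i\in I^+$ with capacity $d_i$, each $i$ to each $j\in I^-$ with capacity $1/\nu$, and each $j$ to a sink with capacity $d_j$. Consider a cut whose source side meets $I^+$ in $S$ and whose sink side meets $I^-$ in $T$. Its capacity is $2-d(S)-d(T)+|S||T|/\nu$, which is at least 1 by (9).

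By the max-flow min-cut theorem [5], $d$ is therefore the vector of marginals of a distribution feasible in (1). Hence a maximizer $f^*$ of (1) satisfies $V_c(f^*)\ge2\gamma^*$. □

### 5.2 Our method

For $v\in\mathbb R^I$, let $\mu(v)=\frac1n\sum_{i\in I}v_i$. Minima and squares of vectors are taken coordinatewise. Let $J=\lceil6a/\tau\rceil=\lceil36\varepsilon/\tau^2\rceil$.

The lower bound used losses spread over many scales. The following lemma is its counterpart: among $J$ scales, one carries only a small share of the loss.

**Lemma 11** *For every nonzero $\xi\ge0$, there is a $\beta\in\{2^{-l}a/\mu(\xi): l=0,\dots,J-1\}$ such that*
$$\mu\big(\min\{\beta\xi,1\}^2\big)\le\frac4J\,\beta\mu(\xi).$$

*Proof.* If $\xi_i>0$, then
$$\frac{\min\{\beta\xi_i,1\}^2}\beta=\xi_i\min\Big\{\beta\xi_i,\frac1{\beta\xi_i}\Big\}.$$
The sum of the right side over the $J$ candidates is at most $4\xi_i$, by comparison with two geometric series. So the sum of $\mu(\min\{\beta\xi,1\}^2)/\beta$ over the candidates is at most $4\mu(\xi)$. Take the smallest term. □

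The reduction starts with $w_1=\mathbf 1/n$ and repeats the following steps for $t=1,2,\dots$

1. Solve (2) with $c_t=w_t+\mathbf 1/(an)$, and get $(f_t,\rho_t,b_t,\xi_t)$. If $\xi_t=0$, output $f_t$ and stop.
2. Choose $\beta_t$ for $\xi_t$ by Lemma 11, and put $v_t=\min\{\beta_t\xi_t,1\}$.
3. If $\sum_{s\le t}\beta_s\mu(\xi_s)\ge2a$, output $\sum_{s\le t}\beta_sf_s/\sum_{s\le t}\beta_s$ and stop.
4. Let $w_{t+1}$ be the Euclidean projection of $w_t+v_t/(\tau n)$ onto $\mathcal W$.

**Theorem 12** *Let $1/\tau$ be an integer and $6\varepsilon\le\tau\le\sqrt\varepsilon$. The reduction makes at most $2^{\lceil36\varepsilon/\tau^2\rceil}$ calls, and its output $f$ satisfies $\mathrm{err}_{\gamma^*}(f)<5\tau$.*

*Proof.* By Lemma 10, $2\rho_t\ge2\gamma^*+\langle c_t,\xi_t\rangle$. Adding two constraints of (2), we get for every pair
$$f_t(i)-f_t(j)\ge2\gamma^*+\langle w_t,\xi_t\rangle+\mu(\xi_t)/a-\xi_{t,i}-\xi_{t,j}. \tag{11}$$
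If the reduction stops in Step 1, all pairs therefore have margin at least $\gamma^*$.

Every other round adds between $2^{1-J}a$ and $a$ to the sum in Step 3. So there are at most $2^J$ calls. Assume that the reduction stops in Step 3. The final sum $\Lambda=\sum_t\beta_t\mu(\xi_t)$ satisfies $2a\le\Lambda<3a$. By Lemma 11,
$$Q:=\sum_t\mu(v_t^2)\le12a/J\le2\tau. \tag{12}$$

We now use the argument of [16]. Let $\eta=1/(\tau n)$ and $w\in\mathcal W$. Projection onto $\mathcal W$ does not increase the distance to $w$, so
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2\eta\langle w-w_t,v_t\rangle+\eta^2\|v_t\|^2.$$
Also, $\|w_1-w\|^2=\|w\|^2-2/n\le2\eta$. Put $G=\sum_tv_t$. Summing over $t$ and maximizing over $w$ gives
$$\varphi(G)\le\sum_t\langle w_t,v_t\rangle+1+\frac Q{2\tau}\le\sum_t\beta_t\langle w_t,\xi_t\rangle+2. \tag{13}$$

Call an instance $i$ *truncated* if $\beta_t\xi_{t,i}>1$ for some $t$. Each truncated instance contributes at least $1/n$ to $Q$. By (12), at most a fraction $2\tau$ of the pairs contain one. By Lemma 9, less than a fraction $3\tau$ of the pairs have $G_i+G_j>\varphi(G)$.

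Every remaining pair satisfies $\sum_t\beta_t(\xi_{t,i}+\xi_{t,j})=G_i+G_j\le\varphi(G)$. For such a pair, (11) and (13) give
$$\sum_t\beta_t\big(f_t(i)-f_t(j)\big)\ge2\gamma^*\sum_t\beta_t+\frac\Lambda a-2. \tag{14}$$
Since $\Lambda\ge2a$, the output has margin at least $\gamma^*$ on this pair. □

*Proof of the upper bound in Theorem 1.* Let $\tau_0=6\max\{\varepsilon,\sqrt{\varepsilon/\lfloor\log k\rfloor}\}$. If $2\tau_0>\sqrt\varepsilon$, one call suffices by Theorem 2. Otherwise, take $\tau=1/\lfloor1/\tau_0\rfloor$, which lies in $[\tau_0,2\tau_0]$. Then Theorem 12 applies with $J\le\lfloor\log k\rfloor$. It uses at most $k$ calls and leaves a fraction less than $10\tau_0$. □

Solving the two bounds of Theorem 1 for $k$, we obtain the following corollary.

**Corollary 13** *For $60\varepsilon\le\tau\le\sqrt\varepsilon/250$, the least $k$ with $\mathcal E(\varepsilon,k)\le\tau$ is $2^{\Theta(\varepsilon/\tau^2)}$. In particular, for fixed $\kappa\in(0,1/2)$ and $\varepsilon\to0$, guaranteeing the fraction $\varepsilon^{1/2+\kappa}$ takes $2^{\Theta(\varepsilon^{-2\kappa})}$ calls.*

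### 5.3 Allowing a loss in the margin

If part of the margin may be lost, the same method works with a constant step size.

**Theorem 14** *For every $\varepsilon\in(0,1)$, $\delta>0$ and $k\ge1$, there is a deterministic $k$-call reduction whose output satisfies*
$$\mathrm{err}_{\gamma^*-\delta}(f)\le60\max\Big\{\varepsilon,\sqrt{\frac{\varepsilon}{k\delta}}\Big\}.$$

*Proof.* Let $\tau_0=6\max\{\varepsilon,\sqrt{\varepsilon/(k\delta)}\}$. As above, either one call suffices, or we can choose $\tau\in[\tau_0,2\tau_0]$ with $1/\tau$ an integer and $\tau\le\sqrt\varepsilon$. Run the reduction with $\beta_t=\beta=\tau/(3a)\le1/18$. If it has not stopped after $k$ rounds, output the average of the $f_t$. A stop in Step 1 is handled as before.

All entries of $c_t$ are positive, so every slack variable is as small as its constraints allow. Since $c_t(I^\pm)>1$, optimality forces $\rho_t-b_t\le1$ and $\rho_t+b_t\le1$. Indeed, if one of these exceeded 1, lowering it while keeping the other fixed would improve the objective. Hence $\xi_t\le2$ and $\rho_t\le1$. It follows that
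$$\mu(\xi_t)/a\le\langle c_t,\xi_t\rangle=2\rho_t-2\gamma(c_t)\le4.$$
Each round thus adds at most $a$ to the sum in Step 3. So $\Lambda<3a$ and $Q\le2\beta\Lambda\le2\tau$. Therefore (14) again holds for all but a fraction $5\tau$ of the pairs.

If $\Lambda\ge2a$, these pairs have margin at least $\gamma^*$. Otherwise there were $k$ rounds, and by (14) their margin is at least
$$\gamma^*-\frac1{k\beta}=\gamma^*-\frac{18\varepsilon}{k\tau^2}\ge\gamma^*-\delta.\qquad\square$$

For example, take $\delta=CL/k$ with a sufficiently large constant $C$, and suppose that $\varepsilon L$ is sufficiently small. On every input with $\gamma^*>\delta$, this reduction misranks fewer pairs than the bound of Theorem 8. So the margin $1/(160k)$ in that theorem cannot be raised by more than a factor $O(L)$.

## 6 Conclusion and Future Work

We have determined, up to constant factors, the best guarantee of black-box reductions from soft margin optimization over pairs to weighted soft margin optimization over instances, when the output is a convex combination of the hypotheses received. The method of Suehiro, Hatano and Takimoto is exactly optimal for one call. With $k\ge2$ calls, the optimal fraction of exceptional pairs is $\Theta(\varepsilon+\sqrt{\varepsilon/\log k})$.

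Our hard inputs use hypotheses whose values range over many scales. We do not know whether the lower bound holds for $\{-1,+1\}$-valued hypotheses. It also remains open to find the optimal tradeoff for margin $\gamma^*-\delta$ when $k$ is larger than $1/\delta$.
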